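# Regret of capped proximal policy learning: a telescoping identity and a two-point inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bai, Fang, and Chen proved an oracle-calibrated regret bound for TAPLE, a sequential policy learner that uses proxies to correct latent confounding and caps cumulative weights to cope with weak overlap. We give a simpler proof with the same hypotheses, rates, and remainders. One telescoping identity computes the bias of the nested score exactly, replacing separate arguments for identification, double robustness, transport, and orthogonality. One inequality between two real numbers controls the fluctuation of the fitted score uniformly over policies, without chaining or the inequalities of Bernstein and Talagrand. The rest is a tail integral and a substitution of the oracle cap. For completeness, we also prove the lower bound with which the theorem is compared.

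**Keywords:** sequential policy learning; proximal causal inference; limited overlap; symmetrization; regret bounds

**Mathematics Subject Classification:** 62C20, 62D20, 60E15, 68T05

**Notation.** There are $n\ge2$ independent trajectories, each with $T$ stages. We write $P$ for their law and $Pf$ for the mean of $f$ under that law. The discount factor is $\gamma\in(0,1]$ and the failure probability is $\delta\in(0,1)$. Positive constants $c,C$ may change between lines. They depend only on $T$, the number of folds, and the constants and exponents in the assumptions.

## 1. Introduction

Learning a treatment regime from observational trajectories requires value estimates that are accurate over a whole class of policies [2, 3]. When a hidden state drives both actions and rewards, proxy variables can identify these values through bridge functions [4]. This approach extends to longitudinal studies [5] and partially observed decision processes [6]. Gao, Bai, and Cui [7] develop multiply robust learning of dynamic regimes within it.

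Weak overlap adds a separate difficulty, because the weights in a value estimate may have infinite variance. For a fixed policy without hidden confounding, Mehrabi and Wager [8] show that truncation gives error exponent $\alpha/(1+\alpha)$ when the weights have tail index $1+\alpha<2$. Liu et al. [9] study policy learning with clipped weights.

Bai, Fang, and Chen [1] treat both difficulties together. Their main result, Theorem 6.2 of [1], bounds regret by an overlap rate plus explicit nuisance and optimization errors. Their proof is the only one we know. It develops five statements about the nested score, then invokes symmetrization and Bernstein-type bounds separately for the true score and for its estimation error.

Our proof simplifies both parts. First, we compute the bias directly for arbitrary bridge functions (Lemma 3.1), so the true score never has to be identified separately. Second, we prove the required uniform deviation bound from a two-point inequality (Lemma 4.2) and apply it to the fitted score itself. The regret theorem is Theorem 6.1. Its proof uses no result of [1] and is independent of the lower bound in Section 6.1.

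Both steps have antecedents. Recursive doubly robust scores and their stagewise bias expansions are familiar without hidden confounding [10–12], and the conditioning step in Lemma 3.1 is the treatment-bridge calculation of [1]. Deviation bounds like Lemma 4.2 are known and are commonly derived from Talagrand's inequality and an entropy integral [13]. Swapping observations with a ghost sample goes back to Vapnik and Chervonenkis [14], and its exponential form is central to Catoni's transductive bounds [15]. Subtracting a quadratic term is the offset method of [16, 17]. The closest recent elementary argument is Portier's [18], which also combines Jensen's inequality with swapping. It normalizes by the mean of a nonnegative function, whereas the rate here requires a second moment. What we add is the arrangement of the proof, in particular the use of (4.4) to obtain that second moment in one step.

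## 2. Problem formulation

### 2.1. Trajectories and regret

At stage $t$ we observe a history $H_t$, proxies $Z_t,W_t$, an action $A_t\in\{0,1\}$, and a reward $Y_t$. The logging probability $e_t(a\mid H_t,U_t)$ may depend on a latent state $U_t$. A policy $\pi\in\mathbf\Pi=\Pi_1\times\cdots\times\Pi_T$ chooses the action $\pi_t(H_t)$.

Let $P_t^\pi$ be the law under which $\pi$ acts before stage $t$ and the logging mechanism acts from stage $t$ on. Write $\mathbb E_t$ for its expectation, and note that $P_1^\pi=P$. Since later actions do not affect earlier rewards, value and regret are

$$
V(\pi)=\sum_{t=1}^T\gamma^{t-1}\mathbb E_{t+1}Y_t,\qquad
\mathrm{Reg}(\pi)=\sup_{\pi'\in\mathbf\Pi}V(\pi')-V(\pi).\tag{2.1}
$$

### 2.2. Bridges and proxies

Given treatment bridges $q_t$ and outcome bridges $h_t^\pi$, abbreviate

$$
I_t=\mathbf 1\{A_t=\pi_t(H_t)\},\qquad w_t=I_t\,q_t(Z_t,A_t,H_t),\qquad h_t=h_t^\pi(W_t,\pi_t(H_t),H_t).
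$$

The pseudo-outcomes $G_t$ and the nested score $S_1$ are defined backward by

$$
S_{T+1}=0,\qquad G_t=Y_t+\gamma S_{t+1},\qquad S_t=h_t+w_t(G_t-h_t).\tag{2.2}
$$

Unmarked symbols refer to the true bridges of Assumption 2.2. Hats mark the same quantities built from other members of the declared bridge classes, such as fitted ones. As in [1], the pseudo-outcomes and outcome bridges, and their products with $w_t$ and $\widehat w_t$, are assumed integrable under the laws used below.

**Assumption 2.1** (Exchangeability and negative controls)**.** Consistency holds. Let $G$ be any stage-$t$ pseudo-outcome generated by (2.2) from the declared classes, and let $G(a)$ be its potential version when $A_t$ is set to $a$. Under $P_t^\pi$,

$$
A_t\perp G(a)\mid H_t,U_t,\qquad Z_t\perp G(a)\mid H_t,U_t,A_t,\qquad W_t\perp(A_t,Z_t)\mid H_t,U_t.
$$

**Assumption 2.2** (True bridges)**.** For each action $a$ that a policy can select, $e_t(a\mid H_t,U_t)>0$. For all $t$ and $\pi$, we have $|Y_t|,|h_t|\le B$ and

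$$
\mathbb E_t\{q_t(Z_t,a,H_t)\mid H_t,U_t,A_t=a\}=1/e_t(a\mid H_t,U_t),\tag{2.3}
$$

$$
\mathbb E_t\{G_t-h_t^\pi(W_t,A_t,H_t)\mid Z_t,H_t,A_t\}=0.\tag{2.4}
$$

These conditions are contained in Assumptions 2.1–2.4 of [1]. We do not need the completeness conditions or the latent outcome-bridge equation imposed there.

## 3. Identification and bias of the nested score

**Lemma 3.1** (Telescoping identity)**.** *Under Assumptions 2.1 and 2.2, for every policy and all fixed candidate bridges,*

$$
P\widehat S_1-V(\pi)=\sum_{t=1}^T\gamma^{t-1}\,\mathbb E_t\big[(\widehat w_t-w_t)(\widehat G_t-\widehat h_t)\big].\tag{3.1}
$$

*Proof.* Condition on $(H_t,U_t)$, which fixes $a=\pi_t(H_t)$. By (2.3), $w_t$ has conditional mean one. By Assumption 2.1, each of $\widehat G_t(a)$ and $\widehat h_t$ is conditionally independent of $(A_t,Z_t)$, and hence of $w_t$. Consistency gives $w_t\widehat G_t=w_t\widehat G_t(a)$. Therefore

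$$
\mathbb E_t(w_t\widehat h_t)=\mathbb E_t\widehat h_t,\qquad
\mathbb E_t(w_t\widehat G_t)=\mathbb E_t\widehat G_t(\pi_t(H_t))=\mathbb E_{t+1}\widehat G_t,
$$

where the last equality is the definition of $P_{t+1}^\pi$. Substituting $\widehat w_t=w_t+(\widehat w_t-w_t)$ in (2.2) gives

$$
\mathbb E_t\widehat S_t-\gamma\,\mathbb E_{t+1}\widehat S_{t+1}
=\mathbb E_{t+1}Y_t+\mathbb E_t\big[(\widehat w_t-w_t)(\widehat G_t-\widehat h_t)\big].
$$

Multiply by $\gamma^{t-1}$ and sum over $t$. □

*Remark 3.1.* The $t$th summand vanishes if $\widehat q_t=q_t$. It also vanishes if $\widehat h_t^\pi$ solves (2.4) for $\widehat G_t$. Thus (3.1) contains the identification and stagewise double robustness theorem [1, Theorem 3.1].

## 4. Capping and uniform fluctuation

### 4.1. Capped stage scores

The cumulative weights are $\eta_t=\prod_{s<t}w_s$ and $\omega_t=\eta_t\,q_t(Z_t,A_t,H_t)$. For $1\le\Lambda\le\infty$, let $[x]_\Lambda$ be the projection of $x$ onto $[-\Lambda,\Lambda]$, and set

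$$
\psi_{\pi,t}^\Lambda=[\eta_t]_\Lambda\,h_t+[\omega_t]_\Lambda\,I_t\,(Y_t-h_t).\tag{4.1}
$$

Unrolling (2.2) gives $S_1=\sum_t\gamma^{t-1}\psi_{\pi,t}^\infty$, and likewise with hats.

**Assumption 4.1** (Weight tails; [1, Assumption 4.1])**.** There are $\alpha_t>0$ such that $P(|\eta_t|>x)$ and $P(|\omega_t|>x)$ are at most $Cx^{-1-\alpha_t}$ for all $x\ge1$ and all $\pi$.

Define $\chi_t(\Lambda)$ to be $\Lambda^{1-\alpha_t}$, $1+\log\Lambda$, or $1$, according as $\alpha_t<1$, $\alpha_t=1$, or $\alpha_t>1$. The next calculation is standard and is the same as in [1].

**Lemma 4.1** (Tail integrals)**.** *Under Assumptions 2.2 and 4.1,*

$$
|\psi_{\pi,t}^\Lambda|\le C\Lambda,\qquad
P(\psi_{\pi,t}^\Lambda)^2\le C\chi_t(\Lambda),\qquad
P|\psi_{\pi,t}^\Lambda-\psi_{\pi,t}^\infty|\le C\Lambda^{-\alpha_t}.\tag{4.2}
$$

*Proof.* With $X=\max(|\eta_t|,|\omega_t|)$, we have $|\psi_{\pi,t}^\Lambda|\le3B\min(X,\Lambda)$ and $|\psi_{\pi,t}^\Lambda-\psi_{\pi,t}^\infty|\le3B(X-\Lambda)_+$. Insert the tail bound in $P\min(X,\Lambda)^2\le1+\int_1^\Lambda2xP(X>x)\,dx$ and $P(X-\Lambda)_+=\int_\Lambda^\infty P(X>x)\,dx$. □

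### 4.2. A two-point inequality and uniform deviation

We use the usual convention that function classes are pointwise measurable. Suprema can then be taken over countable subclasses, and essential bounds hold outside one common null set.

**Lemma 4.2** (Uniform deviation)**.** *Let $P_m$ be the empirical measure of independent $X_1,\dots,X_m\sim P$. Let $b,D>0$ and $u=D/m$. Suppose that $|f|\le b$ and $Pf^2\le\sigma^2$ for all $f\in\mathcal F$. Suppose also that, for every finitely supported probability $Q$, at most $e^D$ balls of radius $bu$ in $L_1(Q)$ cover $\mathcal F$. Then, with probability at least $1-2e^{-D}$,*

$$
\sup_{f\in\mathcal F}|P_mf-Pf|\le25\,(\sigma\sqrt u+bu).\tag{4.3}
$$

*Proof.* On $[-1,1]^2$ put $\varphi(x,y)=(x-y-y^2)/9$. Then $81\varphi(x,y)^2\le(|x|+2|y|)^2\le3x^2+6y^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$
e^{\varphi(x,y)}+e^{\varphi(y,x)}\le2-\frac{x^2+y^2}{9}+\frac{9(x^2+y^2)}{81}=2.\tag{4.4}
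$$

Let $L=b+\sigma/\sqrt u$, let $g$ range over $\mathcal F/L$, and set $M=\frac m9\sup_g(P_mg-Pg-Pg^2)$. For an independent copy $(X_i')$ of the sample, Jensen's inequality gives

$$
\mathbb Ee^M\le\mathbb E\sup_g\exp\sum_{i=1}^m\varphi\big(g(X_i),g(X_i')\big).
$$

The right side is unchanged if each pair $(X_i,X_i')$ is swapped independently with probability $1/2$.

Condition on the $2m$ points and cover $\mathcal F/L$ at radius $u$ in their empirical $L_1$ norm. The cover does not depend on the swaps, and its at most $e^D$ centers may be clipped to $[-1,1]$. Both partial derivatives of $\varphi$ are at most $1/3$ in absolute value, so replacing $g$ by its center changes the sum by at most $2mu/3=2D/3$. For a fixed center, the average of the exponential over the swaps is a product of $m$ factors, each at most one by (4.4). Hence $\mathbb Ee^M\le e^{5D/3}$.

By Markov's inequality, $M\le8D/3$ with probability at least $1-e^{-D}$. On this event every $f\in\mathcal F$ satisfies

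$$
P_mf-Pf\le\sigma^2/L+24Lu\le25\sigma\sqrt u+24bu.
$$

Apply the same argument to $-\mathcal F$. □

*Remark 4.1.* Only the ghost variable is squared in $\varphi$, so averaging it produces $Pg^2$ directly. No comparison of empirical and population variances is needed, and the centers need not have small variance.

## 5. The TAPLE learner

### 5.1. Cross-fitting and calibrated caps

Divide the sample into a fixed number $K$ of folds, with sizes $n_k\asymp n$ and empirical measures $P_{n,k}$. For fold $k$, the other folds supply fitted bridges, grids $\mathcal G_t\subset[1,\infty)$ of size $M_t$, and caps $\Lambda_{kt}\in\mathcal G_t$. We suppress $k$ on hatted quantities. The learner returns $\widehat\pi\in\mathbf\Pi$, and we write

$$
\widehat V(\pi)=\sum_{k=1}^K\frac{n_k}n\sum_{t=1}^T\gamma^{t-1}P_{n,k}\widehat\psi_{\pi,t}^{\Lambda_{kt}},\qquad
\epsilon_{\rm opt}=\sup_{\pi}\widehat V(\pi)-\widehat V(\widehat\pi).\tag{5.1}
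$$

Put $\Delta_{\pi,t}^\Lambda=\widehat\psi_{\pi,t}^\Lambda-\psi_{\pi,t}^\Lambda$.

**Assumption 5.1** (Entropy; [1, Assumption 4.2])**.** There are indices $1\le v_t\le n$ with the following property. Fix the training folds and $\Lambda\in\mathcal G_t$, and let $b=\Lambda+\sup_\pi\|\Delta_{\pi,t}^\Lambda\|_{P,\infty}$. For every finitely supported $Q$ and $0<\varepsilon\le1$, each of the classes $\{\psi_{\pi,t}^\Lambda\}_\pi$ and $\{\Delta_{\pi,t}^\Lambda\}_\pi$ is covered by at most $(C/\varepsilon)^{Cv_t}$ balls of radius $\varepsilon b$ in $L_1(Q)$.

This includes the VC-subgraph alternative allowed in [1], since a VC-subgraph class of index $O(v_t)$ bounded by $Cb$ has such covers [19, Theorem 2.6.7]. Define

$$
d_t=v_t\log\frac{en}{v_t}+\log\frac{8KTM_t}\delta,\qquad u_t=\frac{d_t}n,\qquad
\kappa_t=\sqrt{\frac{\log(KM_tT/\delta)}n}.
$$

The oracle rate and the bias-plus-deviation envelope are

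$$
\rho_t=\begin{cases}u_t^{\alpha_t/(1+\alpha_t)},&\alpha_t<1,\\(u_t\log n)^{1/2},&\alpha_t=1,\\u_t^{1/2},&\alpha_t>1,\end{cases}
\qquad
\mathcal E_t(\Lambda)=\Lambda^{-\alpha_t}+\sqrt{\chi_t(\Lambda)u_t}+\Lambda u_t+\sqrt{u_t}.
$$

In all three regimes the oracle cap [1, (4.14)] is $\rho_t^{-1/\alpha_t}$.

**Assumption 5.2** (Calibration; [1, Section 4.2 and (6.13)])**.** The grid $\mathcal G_t$ contains a point within a fixed factor of $\rho_t^{-1/\alpha_t}$. Almost surely, for all $k$ and $t$,

$$
\mathcal E_t(\Lambda_{kt})\le C\min_{\Lambda\in\mathcal G_t}\mathcal E_t(\Lambda)+C\kappa_t.\tag{5.2}
$$

### 5.2. Nuisance remainders

The bridge errors and the fluctuation radius of [1] are

$$
r_{h,t}^2=\max_k\sup_\pi\mathbb E_t\big[(1+I_t)(\widehat h_t-h_t)^2\big],\qquad
r_{q,t}^2=\max_k\sup_\pi\mathbb E_t(\widehat w_t-w_t)^2,
$$

$$
\xi_{kt}=\sup_\pi\|\Delta_{\pi,t}^{\Lambda_{kt}}\|_{P,2}\sqrt{\frac{d_t}{n_k}}+\sup_\pi\|\Delta_{\pi,t}^{\Lambda_{kt}}\|_{P,\infty}\frac{d_t}{n_k}.
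$$

All expectations hold the training folds fixed.

**Assumption 5.3** (Indexing and interaction; [1, Assumptions 3.1 and 4.3])**.** For all folds, policies, and $\Lambda\in\mathcal G_t$,

$$
\big|\mathbb E_t[(\widehat w_t-w_t)(\widehat G_t-G_t)]\big|\le R_t^{\rm idx},\tag{5.3}
$$

$$
\big|P(\Delta_{\pi,t}^\Lambda-\Delta_{\pi,t}^\infty)\big|\le Cr_{h,t}r_{q,t}+C(r_{h,t}+r_{q,t})\Lambda^{-\alpha_t/2}+R_t^{\rm idx}.\tag{5.4}
$$

The total remainder, as in [1, (6.14)], is

$$
\mathcal R_t=r_{h,t}r_{q,t}+R_t^{\rm idx}+\max_k\big\{(r_{h,t}+r_{q,t})\Lambda_{kt}^{-\alpha_t/2}+\xi_{kt}\big\}.
$$

*Remark 5.1 (Meaning of the indexing remainder).* In [1], $R_t^{\rm idx}$ is specified in words: it records the discrepancy in the outcome bridge caused by replacing $G_t$ with $\widehat G_t$. If $\bar h_t$ is the bridge for $\widehat G_t$, that discrepancy contributes $\mathbb E_t[(\widehat w_t-w_t)(\bar h_t-h_t)]$ to the recursion [1, (3.27)]. By (2.4) for $G_t$ and $\widehat G_t$, this is exactly the expectation in (5.3). Allowing an extra $Cr_{h,t}r_{q,t}$ in (5.3) would change nothing below.

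The theorem would be false if this term were not counted. Take $T=2$, $\gamma=1$, constant histories, and fair-coin actions. Let $U_1=Z_1=W_1$ be a uniform sign, let $U_2,Z_2,W_2$ be constant, and put $Y_1=0$ and $Y_2=A_2(U_1+1/2)$. Use the true outcome bridges with $\widehat q_1=2(1-Z_1)$ and $\widehat q_2=4$. For $\pi_2\equiv a$, the value is $a/2$, the stage-one expectation in (5.3) is $-a$, and $P\widehat S_1=-a/2$. The regret of the empirical maximizer thus tends to $1/2$, while all terms in the bound other than $R_1^{\rm idx}$ tend to zero.

## 6. Regret theory

### 6.1. The lower benchmark

Let $v_t^{\rm pol}$ be the VC dimension of $\Pi_t$. The benchmark in [1, (6.11)] is

$$
\underline\rho=\max_t\gamma^{t-1}\underline\rho_t,\qquad
\underline\rho_t=(v_t^{\rm pol}/n)^{\min\{\alpha_t/(1+\alpha_t),\,1/2\}}.
$$

Let $\mathfrak M_n$ be the minimax expected regret over all laws satisfying Assumptions 2.1, 2.2, and 4.1, with $B\ge1$ and sufficiently large tail constants. The laws in this subsection have $U_t=Z_t=W_t$, so they also meet the further identification conditions of [1]. We merge the two hypercubes of [1] and write out Assouad's argument [20].

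**Proposition 6.1** (Lower bound)**.** *Suppose that $1\le v_t^{\rm pol}\le n/2$ and $\alpha_s\le\alpha_t$ for all $s>t$. Then $\mathfrak M_n\ge c\gamma^{t-1}\underline\rho_t$, even if the treatment bridges are known.*

*Proof.* Write $m=v_t^{\rm pol}$, $\alpha=\alpha_t$, and $z=m/(2n)\le1/4$. Set $(\varepsilon,\beta)=(z^{1/(1+\alpha)},1)$ if $\alpha<1$, and $(\varepsilon,\beta)=(1/2,\sqrt z)$ otherwise. With $p=\varepsilon^\alpha$, we have $\varepsilon\le1/2$, $p\varepsilon\beta^2\le z$, and $p\beta\ge c\underline\rho_t$.

Let $H_t$ put mass $p/m$ on each of $m$ shattered points $x_j$, and the remaining mass on one further point. At $x_j$, log action one with probability $\varepsilon$, and give it a reward in $\{-1,1\}$ with mean $\theta_j\beta$, where $\theta\in\{-1,1\}^m$. All other rewards are zero, all other actions are fair coins, and all other variables are constant.

Inverse propensities and conditional means are valid bridges. The cumulative weights never exceed $2^T/\varepsilon$. They exceed $2^T$ only at stages $s\ge t$, and only on an event of probability $\varepsilon^{1+\alpha}$. Since $\alpha_s\le\alpha$ at those stages, Assumption 4.1 holds.

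If $\theta$ and $\theta'$ differ only at $j$, their sample laws $\mu,\mu'$ satisfy

$$
\sum\sqrt{\mu\mu'}=\Big\{1-\frac{p\varepsilon}m\big(1-\sqrt{1-\beta^2}\big)\Big\}^n\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.
$$

Cauchy–Schwarz gives $\sum\min(\mu,\mu')\ge\frac12(\sum\sqrt{\mu\mu'})^2\ge1/8$. For uniform $\theta$, every learner therefore errs at each $x_j$ with probability at least $1/16$. Each error costs $\gamma^{t-1}p\beta/m$, and summing over $j$ finishes the proof. □

*Remark 6.1 (Unordered exponents).* The proposition gives $\mathfrak M_n\ge c\underline\rho$ when $T=1$ or $\alpha_1\ge\cdots\ge\alpha_T$. The embedding in [1, Corollary 6.1] also needs the ordering, because later cumulative weights inherit the tail created at stage $t$.

For arbitrary exponents the inequality still holds on the full class, where bridges are unknown and unrestricted, by an argument in the style of Robins and Ritov [21]. Use only stage one. Let $H_1$ be constant, let $U_1=Z_1=W_1$ be uniform on $\{1,\dots,N\}$, and draw independent uniform signs $\theta,s_1,\dots,s_N$. Given $U_1=j$, log action one with probability $(2+s_j)/4$, and give it a reward in $\{-1,1\}$ with mean $\theta(2s_j-1)/4$. Action zero earns zero. All weights are bounded, and $\mathbb E[(2+s_j)(2s_j-1)]=0$. Hence the data are independent of $\theta$ unless a value of $U_1$ repeats, which has probability at most $n^2/N$. As $N\to\infty$ the treatment effect tends to $-\theta/4$, so $\mathfrak M_n\ge1/8\ge\underline\rho/8$ whenever all $v_t^{\rm pol}\le n$. This bound reflects the cost of unknown bridges rather than weak overlap.

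### 6.2. The oracle-calibrated upper bound

**Theorem 6.1** (Bai, Fang, and Chen [1, Theorem 6.2])**.** *Under Assumptions 2.1, 2.2, 4.1, and 5.1–5.3, with probability at least $1-\delta$,*

$$
\mathrm{Reg}(\widehat\pi)\le C\sum_{t=1}^T\gamma^{t-1}(\rho_t+\mathcal R_t+\kappa_t)+\epsilon_{\rm opt}.\tag{6.1}
$$

*If moreover $\mathcal R_t=O(\rho_t)$, $\epsilon_{\rm opt}=O(\max_t\rho_t)$, and $v_t\asymp v_t^{\rm pol}$, then for fixed $T$ and $\gamma$ the right side is $O(\ell\,\underline\rho)$, where $\ell=\log(8enKT\max_tM_t/\delta)$.*

*Proof.* Fix a fold $k$ and condition on the other folds. This fixes the fitted bridges and the caps. Writing $\Lambda=\Lambda_{kt}$ at stage $t$, Lemma 3.1 shows that the error of this fold's estimate of $V(\pi)$ is exactly

$$
\begin{aligned}
\sum_t\gamma^{t-1}\Big\{&\mathbb E_t[(\widehat w_t-w_t)(\widehat G_t-\widehat h_t)]+P(\Delta_{\pi,t}^\Lambda-\Delta_{\pi,t}^\infty)\\
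&+P(\psi_{\pi,t}^\Lambda-\psi_{\pi,t}^\infty)+(P_{n,k}-P)\widehat\psi_{\pi,t}^\Lambda\Big\}.
\end{aligned}\tag{6.2}
$$

We bound the four terms in absolute value, assuming $\mathcal R_t<\infty$.

In the first, write $\widehat G_t-\widehat h_t=(G_t-h_t)+(h_t-\widehat h_t)+(\widehat G_t-G_t)$. These parts contribute zero by (2.4), at most $r_{h,t}r_{q,t}$ by Cauchy–Schwarz, and at most $R_t^{\rm idx}$ by (5.3). The second term is at most $C\mathcal R_t$ by (5.4). The third is at most $C\Lambda^{-\alpha_t}$ by (4.2).

For the fourth, take $b$ from Assumption 5.1. By (4.2), the functions $\widehat\psi_{\pi,t}^\Lambda=\psi_{\pi,t}^\Lambda+\Delta_{\pi,t}^\Lambda$ are bounded by $Cb$, and their $L_2(P)$ norms are at most $C\sqrt{\chi_t(\Lambda)}+\sup_\pi\|\Delta_{\pi,t}^\Lambda\|_{P,2}$. Adding the centers of the two covers with $\varepsilon=v_t/n$ gives a cover of radius at most $2bd_t/n_k$ and size at most $e^{Cd_t}$. Lemma 4.2, with $D$ a large constant multiple of $d_t$, yields

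$$
\sup_\pi|(P_{n,k}-P)\widehat\psi_{\pi,t}^\Lambda|\le C\{\mathcal E_t(\Lambda)+\xi_{kt}\}
$$

except with probability $2e^{-d_t}\le\delta/(KT)$.

Take a union bound over $(k,t)$ and average (6.2) over the folds. With probability at least $1-\delta$,

$$
\mathrm{Reg}(\widehat\pi)-\epsilon_{\rm opt}\le2\sup_\pi|\widehat V(\pi)-V(\pi)|
\le C\sum_t\gamma^{t-1}\Big\{\max_k\mathcal E_t(\Lambda_{kt})+\mathcal R_t\Big\}.
$$

By (5.2), it remains to bound $\mathcal E_t$ at a grid point $\Lambda\asymp\rho_t^{-1/\alpha_t}$. There $\Lambda^{-\alpha_t}\asymp\rho_t$, and substitution gives $\chi_t(\Lambda)u_t\le C\rho_t^2$. For $\alpha_t=1$ this uses $u_t\ge1/n$, which implies $\chi_t(\Lambda)\le C\log n$. Since $\chi_t(\Lambda)\ge\max(1,\Lambda^{1-\alpha_t})$, we also get $\sqrt{u_t}\le C\rho_t$ and $\Lambda u_t\le\Lambda^{\alpha_t}\chi_t(\Lambda)u_t\le C\rho_t$. Hence $\mathcal E_t(\Lambda)\le C\rho_t$, which proves (6.1).

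Finally, $d_t\le v_t\ell$, so $v_t\asymp v_t^{\rm pol}$ implies $\rho_t+\kappa_t\le C\ell\underline\rho_t$. The second assertion follows by bounding the sum by $T$ times its largest term and using $\max_t\underline\rho_t\le\gamma^{1-T}\underline\rho$. □

If (5.2) fails with probability $\delta_{\rm cap}$, the same proof gives (6.1) with probability at least $1-\delta-\delta_{\rm cap}$.

## 7. Discussion

Table 1 compares the two proofs. Both main savings come from working with the fitted score throughout. Its mean telescopes against the true treatment bridges, so no outcome bridge for an estimated pseudo-outcome is needed. Its norms follow from the triangle inequality, so one empirical process suffices.

**Table 1.** Ingredients of the upper bound.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Identification and nuisance bias | Lemmas 3.1–3.3 and Theorems 3.1–3.2 | Identity (3.1) |
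| Concentration | Symmetrization, entropy, and Bernstein bounds, invoked | Proved from (4.4) by Jensen's and Markov's inequalities |
| Empirical processes per fold and stage | Two, with a union bound over caps | One, at the selected cap |
| Capping bias and second moment | Tail integrals | The same tail integrals |

## 8. Conclusions

The regret theorem for TAPLE follows from the identity (3.1), the inequality (4.4), and elementary estimates. Its scope is unchanged: calibration, indexing, and capping interaction are hypotheses here, as they are in [1]. Verifying them for a particular bridge learner remains a separate problem, and (5.3) names the expectation that must be controlled for the indexing remainder.
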